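\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\Om}{\Omega_{\max}}
\newcommand{\poly}{\mathrm{poly}(N)}

\begin{document}

\title{A cascade of phase transitions in subset--sum data compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In subset--sum coding, a binary word of length $N$ is described by its
composition $(p,1-p)$ and by its inner product with $N$ independent weights,
uniform on $\{1,\ldots,L\}$, where $L=2^{NR+o(N)}$. Merhav found the exponential
order of the mean length of the decoder's list, and deduced that a given word
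becomes decodable when $R$ crosses the entropy $h(p)$. We show that, for every
fixed $p\in(0,1)$, this transition is the limit of an infinite sequence of
transitions at explicit rates $R_2>R_3>\cdots$. For $R_{k+1}<R<R_k$, the longest
list over all words of the given composition has exactly $k$ members, with
probability tending to one. For $h(p)<R<R_k$, we find the exponential order, for
typical weights, of the number of words whose list has at least $k$ members. We
also find the limit law in the finite--size window at each $R_k$, except for one
value of $\min\{p,1-p\}$. When the composition is not transmitted, the
thresholds are $\log_2(2^k-1)/(k-1)$. The main tool is an entropy inequality for
affinely dependent lists, proved by induction over facets of $0/1$ polytopes.
\end{abstract}

\section{Introduction}

Subset--sum coding is a method of lossless compression derived from the number
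partitioning problem. The encoder and the decoder share a vector
$\ba=(a_1,\ldots,a_N)$ of independent weights, uniform on $\{1,\ldots,L\}$,
where $\frac1N\log L\to R>0$ and logarithms are to base 2. A word
$\bsigma\in\{-1,+1\}^N$ is described by its number $N_+$ of plus signs and by
the sum $E(\bsigma)=\sum_ia_i\sigma_i$, at a cost of $NR+o(N)$ bits. We fix
$p\in(0,1/2]$ and put $q=1-p$ and $N_+=\lfloor Np\rfloor$. Words with a majority
of plus signs are covered by reversing all signs. Let $\calT$ be the set of
words with $N_+$ plus signs. The decoder can narrow $\bsigma$ down to the
\emph{list} of all words in $\calT$ with the same sum. We denote the length of
this list by $\Omega(\bsigma)$.

Random number partitioning has a phase transition at $R=1$, whose finite--size
window was determined by Borgs, Chayes and Pittel \cite{BCP}. Building on the
saddle point analysis of subset sums in \cite{STN}, Sasamoto \cite{Sasamoto}
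introduced the above code and argued that its threshold is the entropy
$h(p)=-p\log p-q\log q$. Merhav \cite{Merhav} confirmed this. His main result is
that, for $\bsigma\in\calT$,
\begin{equation}
\label{merhav}
\langle\Omega(\bsigma)\rangle-1=2^{N[h(p)-R]+o(N)},
\end{equation}
where $\langle\cdot\rangle$ is the expectation over the weights. Hence a given
word is decoded uniquely with high probability when $R>h(p)$. For $R<h(p)$, a
counting argument shows that most words are ambiguous.

Two questions remain about the phase $R>h(p)$. First, (\ref{merhav}) averages
over the weights, whereas a code uses a single draw of them, and the average may
be dominated by rare draws. Second, (\ref{merhav}) concerns one word at a time.
A vanishing fraction of $\calT$ can still contain exponentially many words, and
(\ref{merhav}) does not determine how long their lists are.

In this work we answer both questions. Define
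\[
\Om=\max_{\bsigma\in\calT}\Omega(\bsigma),\qquad
W_k=|\{\bsigma\in\calT:\ \Omega(\bsigma)\ge k\}|,
\]
and, for $k\ge2$,
\begin{equation}
\label{Rk}
R_k=\frac{1}{k-1}\min_{0<z\le1}\left\{\log\left[(1+z)^k-z^k\right]-kp\log z\right\}.
\end{equation}
For $u\in\{0,1\}^k$, write $[u]=(u_1-u_k,\ldots,u_{k-1}-u_k)$. This map merges
the two constant vectors $\bzero$ and $\bone$ and is otherwise one--to--one.
With $H$ denoting Shannon entropy, let
\begin{equation}
\label{sk}
s_k(R)=\max\left\{H(X):\ H([X])\ge(k-1)R\right\}-(k-1)R,
\end{equation}
where $X$ ranges over random vectors in $\{0,1\}^k$ whose components all have
mean $p$. We will see that the constraint can be met exactly when $R\le R_k$.

\begin{theorem}
\label{main}
For every $p\in(0,1/2]$, the sequence $R_k$ decreases strictly to $h(p)$. For
every fixed $k\ge2$, the following hold as $N\to\infty$.
\begin{itemize}
\item[(a)] If $R>R_k$, then $\Pr\{\Om\ge k\}$ is exponentially small in $N$.
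\item[(b)] If $h(p)<R<R_k$, then $\frac1N\log W_k\to s_k(R)>0$ in probability.
\end{itemize}
In particular, with probability tending to one, $\Om=1$ if $R>R_2$, and $\Om=k$
if $R_{k+1}<R<R_k$.
\end{theorem}

Put $p_k=(2^{k-1}-1)/(2^k-1)$. For $p\ge p_k$ the minimum in (\ref{Rk}) is at
$z=1$, so $R_k=\log(2^k-1)/(k-1)$. For example, at $p=1/2$ the first four
thresholds are approximately $1.585$, $1.404$, $1.302$ and $1.239$.

The case $k=2$ shows when (\ref{merhav}) describes a typical code. The fraction
of ambiguous words has the exponent $h(p)-R$ for $h(p)<R\le h(2pq)+2pq$. It has
a strictly smaller exponent between this rate and $R_2$, and the fraction is
zero above $R_2$.

Each of the transitions takes place while $L$ changes by a bounded factor.

\begin{theorem}
\label{window}
Fix $k\ge2$ and $p\in(0,1/2]$ with $p\ne p_k$. Let $L_N^*$ be the explicit
sequence in (\ref{Lstar}) below. It is of order $2^{NR_k}/N$ if $p>p_k$, and of
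order $2^{NR_k}/N^{(2k-1)/(2k-2)}$ if $p<p_k$. If
$(L_N^*/L)^{k-1}\to\lambda\in(0,\infty)$, then
\[
\Pr\{\Om=k-1\}\to e^{-\lambda},\qquad \Pr\{\Om=k\}\to1-e^{-\lambda}.
\]
\end{theorem}

Several earlier results are close to these. Without the composition constraint,
the threshold $\log3$ for two equal subset sums is known; see Chen, Jin,
Randolph and Servedio \cite{CJRS}. Ford, Green and Koukoulopoulos \cite{FGK}
study $k$ equal subset sums in a different model, where the integer $i$ is
present with probability $1/i$. They relate the threshold to an entropy
optimization over measures on $\{0,1\}^k$ and flags of subspaces containing
$\bone$; see also \cite{HZ}.

The nearest analogue of $\Om$ is the list size of a random linear code over a
fixed finite field. It is $O(1/\epsilon)$ at distance $\epsilon$ from capacity
\cite{GHK}. It was determined up to an additive constant in \cite{LW,GLM} for
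binary codes and in \cite{YZ,Silas} for general fields, and Silas \cite{Silas}
obtains sharp values when $\epsilon$ is small enough. We take two ideas from
this literature. One is the principle of Mosheiff et al.\ \cite{MRRSW} that a
configuration occurs when none of its linear images has too little entropy,
together with its proof by first and second moments. The other is to consider
lists modulo translation, as in \cite{GLM}.

These theorems over finite fields do not apply to sums of integers, and the
entropy principle alone does not identify the thresholds. The difficulty is
that $k$ affinely dependent words need fewer than $k-1$ coincidences to have
equal sums, so all patterns of dependence must be compared. The new ingredient
here is Lemma \ref{key}, which shows that dependence never gives a larger
exponent. Its proof uses the convex hull of the list, and it is valid for every
$k$ and $p$, with no need for $R$ to be close to $h(p)$.

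\section{Constrained Subset--Sum Coding}

We replace $\bsigma$ by $x=(\bsigma+\bone)/2\in\{0,1\}^N$, fix $k$, and write
$d=k-1$. A \emph{tuple} is a sequence of distinct words $x^1,\ldots,x^k$,
regarded as the rows of a matrix. Applying $[\cdot]$ to each column gives its
\emph{difference matrix} $B$, with rows $x^i-x^k$. The tuple \emph{collides} if
$B\ba=0$, that is, if its words have equal sums. The rank of $B$ is the
dimension of the affine hull of the words, and we call it the \emph{dimension}
of the tuple. For any matrix $B$ of rank $r$,
\begin{equation}
\label{rank}
\Pr\{B\ba=0\}\le L^{-r},
\end{equation}
since the equation determines the weights at $r$ independent columns once the
other weights are fixed.

The \emph{type} of a matrix is the law of a uniformly chosen column. We write
$\poly$ for a factor bounded by a fixed power of $N$. For a fixed finite column
alphabet there are $\poly$ types, and the number of matrices of type $P$ lies
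between $2^{NH(P)}/\poly$ and $2^{NH(P)}$ \cite[Chapter 11]{CT}.

\medskip\noindent{\it The critical rates.}
Let $\Xi(z)=(1+z)^k-z^k$, and let $Q_z(u)=z^{|u|}/\Xi(z)$ for
$u\in\{0,1\}^k\setminus\{\bone\}$, where $|u|=\sum_iu_i$. For a random vector
$X\in\{0,1\}^k$, its \emph{reduced law} $P$ is obtained by moving the mass at
$\bone$ to $\bzero$. If all components of $X$ have mean at most $p$, then for
$0<z\le1$,
\begin{align}
H([X])=H(P)&=\log\Xi(z)-\sum_uP(u)|u|\log z-D(P\|Q_z)\nonumber\\
&\le\log\Xi(z)-kp\log z-D(P\|Q_z),
\label{gibbs}
\end{align}
where $D$ is relative entropy.

As $z$ runs from 0 to 1, the mean of a component under $Q_z$ increases from 0 to
$p_k$. From now on, $z$ is the value at which this mean is $\min\{p,p_k\}$, and
$Q=Q_z$, $\Xi=\Xi(z)$. If $p\le p_k$, let $X^*$ have law $Q$. If $p>p_k$, obtain
the law of $X^*$ from the uniform law $Q$ by moving mass $p-p_k$ from $\bzero$
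to $\bone$. This is possible because $1/2-p_k=Q(\bzero)/2$. In both cases $X^*$
has means $p$ and reduced law $Q$, and it gives equality in (\ref{gibbs}). Thus
$z$ attains the minimum in (\ref{Rk}), $H([X^*])=dR_k$, and
\begin{equation}
\label{var}
H([X])\le dR_k-D(P\|Q)
\end{equation}
whenever the means of $X$ are at most $p$.

The function $g(\alpha,\beta)=\alpha\log\frac{\alpha+\beta}{\alpha}
+\beta\log\frac{\alpha+\beta}{\beta}$ is nondecreasing in each argument, and
\begin{equation}
\label{merge}
H(X)-H([X])=g(\Pr\{X=\bzero\},\Pr\{X=\bone\}).
\end{equation}
Taking independent components in (\ref{var}), and the trial value $p/q$ in
(\ref{Rk}), gives
\begin{equation}
\label{sandwich}
\frac{kh(p)-g(q^k,p^k)}{k-1}\le R_k\le\frac{kh(p)+\log(1-p^k)}{k-1}.
\end{equation}
Hence $R_k\to h(p)$. Note that $R_k$ is strictly below $kh(p)/(k-1)$, the
birthday threshold for words thrown independently into $2^{NR}$ bins. Since only
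independent components give $H(X)=kh(p)$, we have $s_k(R)=kh(p)-dR$ if and only
if $R$ is at most the left side of (\ref{sandwich}). Also
$s_k(R)\ge d(R_k-R)>0$ for $R<R_k$, by taking $X=X^*$.

Let $\calV=\{c\in\mathbb{R}^k:\sum_ic_i=0\}$. The forms $c\cdot X$ with
$c\in\calV$ are exactly the linear functions of $[X]$. For a subspace
$\calU\subseteq\calV$, let $f(\calU)$ be the joint entropy of
$(c\cdot X)_{c\in\calU}$. The next lemma is proved in Appendix A.

\begin{lemma}
\label{balanced}
Suppose that $X$ is exchangeable and that $[X]$ takes each of its $2^k-1$
possible values with positive probability. Then
$f(\calU)>\dim\calU\cdot H([X])/d$ whenever $0<\dim\calU<d$.
\end{lemma}

Apply the lemma to the vector $X^*$ with $k+1$ components and to the forms in
its first $k$ components. With (\ref{var}), this gives
$(k-1)R_k>(k-1)R_{k+1}$, which proves the first assertion of Theorem \ref{main}.

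\medskip\noindent{\it Dependent tuples.}
Let $X$ be a uniformly chosen column of a tuple, and let $\rho>0$. We call the
tuple \emph{$\rho$--spread} if
\[
H([X_A])\ge\rho\,r_A\quad\text{for every nonempty }A\subseteq\{1,\ldots,k\},
\]
where $X_A=(X_i)_{i\in A}$ and $r_A$ is the dimension of $(x^i)_{i\in A}$. Every
subtuple of such a tuple is again $\rho$--spread. The following lemma converts
each missing dimension into $\rho$ bits of entropy.

\begin{lemma}
\label{key}
Let $X$ be a uniformly chosen column of a $\rho$--spread tuple of $k\ge1$ words
and dimension $r$. There is a random vector $Y\in\{0,1\}^k$ such that
\begin{itemize}
\item[(i)] $Y_i$ has the same mean as $X_i$, for every $i$;
\item[(ii)] $\Pr\{Y=b\bone\}\le\Pr\{X=b\bone\}$ for $b=0,1$;
\item[(iii)] $H(Y)\ge H(X)+(k-1-r)\rho$;
\item[(iv)] if $r<k-1$, then $Y_i-Y_j$ and $Y_l-Y_m$ are independent for some
four distinct indices $i,j,l,m$.
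\end{itemize}
Moreover, $H([Y])\ge(k-1)\rho$.
\end{lemma}

\begin{proof}
The last assertion follows from (ii), (iii) and (\ref{merge}), which give
$H([Y])\ge H([X])+(k-1-r)\rho$, and from $H([X])\ge r\rho$.

We prove (i)--(iv) by induction on $k$. If $r=k-1$, take $Y=X$. This covers
$k\le3$, because no three vertices of the cube are collinear. So assume
$2\le r<k-1$.

Choose a facet of the convex hull of the words. Let $F$ index the words on this
facet and let $S$ index the others. Both sets are nonempty, and $r_F=r-1$. An
affine function on the affine hull that vanishes on the facet is either zero on
all words of $S$, or positive on all of them, or negative on all of them. Apply
this to the difference of two coordinate functions. It shows that two columns
which agree on $F$ either agree on $S$ as well, or restrict on $S$ to $\bzero$
and $\bone$ in some order. The same holds if one of the two columns is replaced
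by a constant binary vector. Writing $U=X_F$ and $V=X_S$, we conclude that
\begin{equation}
\label{facet}
[V]\text{ is a function of }U,\qquad\text{and}\qquad
U\in\{\bzero,\bone\}\ \Longrightarrow\ V\in\{\bzero,\bone\}.
\end{equation}

We now resample $[V]$. Let $C$ be the event $V\in\{\bzero,\bone\}$, which is
determined by $U$, and let $\alpha=\Pr(C)$. Let $\tilde V$ be a copy of $V$,
independent of $X$, and let $\tilde C$ be the event
$\tilde V\in\{\bzero,\bone\}$. Put
\[
V'=V\ \text{ on }C\cap\tilde C,\qquad V'=\tilde V\ \text{ otherwise.}
\]
Then $[V']=[\tilde V]$ is independent of $U$. Given $\tilde C$, the vector $V'$
has the law of $V$ given $C$, so $V'$ and $V$ have the same law. If $U=b\bone$
and $V'=b\bone$, then $C$ holds by (\ref{facet}), and $\tilde C$ holds too.
Therefore
\begin{equation}
\label{incl}
\{U=b\bone,\ V'=b\bone\}\subseteq\{X=b\bone\},\qquad b=0,1.
\end{equation}
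Conditioning first on $[V']$, we obtain
\begin{align*}
H(V'|U)&=H([V])+\alpha\left[\alpha H(V|U,C)+(1-\alpha)H(V|C)\right]\\
&\ge H([V])+\alpha H(V|U,C)=H([V])+H(V|U).
\end{align*}
Here conditioning on $C$ means that $C$ occurs, and such terms are omitted if
$\alpha=0$. The last equality holds because $U$ determines $V$ outside $C$. In
terms of mutual information,
\begin{equation}
\label{gain}
I(U;V')\le I(U;V)-H([V])\le I(U;V)-\rho\,r_S.
\end{equation}

The induction hypothesis gives vectors $Y_F$ and $Y_S$ for the two subtuples. By
(ii), we can couple $Y_F$ with $U$ so that $Y_F=b\bone$ implies $U=b\bone$, for
both values of $b$: assign mass $\Pr\{Y_F=b\bone\}$ to the pair
$(b\bone,b\bone)$ and couple the remaining masses arbitrarily. Couple $Y_S$ with
$V'$ in the same way. Join these couplings into a Markov chain $Y_F-U-V'-Y_S$,
and set $Y=(Y_F,Y_S)$. Then (i) is clear, and (ii) follows from (\ref{incl}). By
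data processing and (\ref{gain}),
\begin{align*}
H(Y)&\ge H(Y_F)+H(Y_S)-I(U;V')\\
&\ge H(U)+H(V)+(k-2-r_F-r_S)\rho-I(U;V)+\rho\,r_S\\
&=H(X)+(k-1-r)\rho,
\end{align*}
which is (iii).

If either subtuple is affinely dependent, (iv) is inherited from $Y_F$ or $Y_S$.
Otherwise we may take $Y_F=U$ and $Y_S=V'$ above. Then $|F|=r\ge2$,
$|S|=k-r\ge2$, and $[Y_S]$ is independent of $Y_F$, so (iv) holds again.
\end{proof}

\noindent{\it Upper bounds.}
Fix $0<\rho<R$. Suppose that a colliding tuple is not $\rho$--spread. Then one of
its subtuples has a difference matrix $B$ of some rank $r\ge1$, with $B\ba=0$,
whose type has entropy less than $\rho r$. There are at most $\poly2^{N\rho r}$
such matrices. By (\ref{rank}),
\begin{equation}
\label{spread}
\Pr\{\text{some colliding tuple is not $\rho$--spread}\}
\le\poly\sum_{r=1}^{d}\left(\frac{2^{N\rho}}{L}\right)^r,
\end{equation}
which is exponentially small. No assumption on composition is needed here.

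If $R>R_k$, take $\rho\in(R_k,R)$. A $\rho$--spread tuple in $\calT$ would give,
by Lemma \ref{key}, a vector $Y$ with means $N_+/N\le p$ and $H([Y])>dR_k$. This
contradicts (\ref{var}), so (\ref{spread}) proves part (a).

Now let $h(p)<R<R_k$, and let $T_k$ be the number of colliding tuples in
$\calT$. We have $W_k\le T_k\le\Om^{d}W_k$. Since $R>R_K$ for some $K$, part (a)
gives $\Om<K$ with high probability. It therefore suffices to prove (b) for
$T_k$.

The dimension of a tuple and the property of being $\rho$--spread depend only on
its type. By (\ref{rank}) and Lemma \ref{key}, for $\rho<R$ and large $N$, the
expected number of colliding tuples in $\calT$ of a given $\rho$--spread type is
at most
\[
2^{N[H(X)-r\rho]}\le2^{N[H(Y)-d\rho]},
\]
where $Y$ has means $N_+/N$ and $H([Y])\ge d\rho$. As $N\to\infty$ and
$\rho\uparrow R$, every limit point of the laws of such vectors $Y$ is feasible
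in (\ref{sk}). By compactness, for any $\epsilon>0$ the last exponent is at most
$s_k(R)+\epsilon$ when $\rho$ is close to $R$ and $N$ is large. Summing over
types, and using Markov's inequality and (\ref{spread}), we get
$T_k\le2^{N[s_k(R)+2\epsilon]}$ with high probability.

\medskip\noindent{\it Joint collision probabilities.}
The lower bound and Theorem \ref{window} both use the following local limit
estimate, proved in Appendix B.

\begin{lemma}
\label{llt}
Let $\nu$ be a law on $\{0,\pm1\}^n$ with mean zero and covariance $\Sigma$,
which gives positive mass to each standard basis vector. Let $B$ run through
$n\times N$ matrices over $\{0,\pm1\}$ with zero row sums whose types tend to
$\nu$. If $N,L\to\infty$, then
\[
\Pr\{B\ba=0\}=(1+o(1))\left(\frac{6}{\pi NL^2}\right)^{n/2}(\det\Sigma)^{-1/2}.
\]
\end{lemma}

Let $X$ be as in Lemma \ref{balanced}, and let $\nu$ be the law of $[X]$. It has
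mean zero. With $v=\Pr\{X_1=1,X_2=0\}$, its covariance matrix has $2v$ on the
diagonal and $v$ elsewhere, and hence has determinant $kv^d$. Put
\begin{equation}
\label{gamma}
\gamma_N=\frac{1}{\sqrt k}\left(\frac{6}{\pi vNL^2}\right)^{d/2}.
\end{equation}
Let $\calB_N$ be any nonempty set of $d\times N$ difference matrices with zero
row sums, closed under column permutations, whose types tend uniformly to $\nu$.
For large $N$ they all have rank $d$.

For two matrices $G$ and $B$, let $I(G;B)$ be the mutual information between
their columns at a common uniform position. Call
$(B_1,\ldots,B_\ell)\in\calB_N^\ell$ \emph{regular} if
$I(B_1,\ldots,B_{i-1};B_i)\le N^{-1/2}$ for $2\le i\le\ell$. For fixed $\ell$,
the type of the stacked matrix then tends to $\nu^{\otimes\ell}$, by Pinsker's
inequality. Lemma \ref{llt} gives, uniformly over regular sequences,
\begin{equation}
\label{regular}
\Pr\{B_1\ba=\cdots=B_\ell\ba=0\}=(1+o(1))\gamma_N^\ell.
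\end{equation}

Two counting bounds control the other sequences. Let $G$ be any matrix over
$\{0,\pm1\}$ with $N$ columns and a bounded number of rows. At most
$2^{NH(B|G)}$ matrices $B$ have a prescribed joint type with $G$, while their
type class has at least $2^{NH(B)}/\poly$ members. As $\calB_N$ is a union of
type classes,
\begin{equation}
\label{count1}
|\{B\in\calB_N:\ I(G;B)\ge\eta\}|\le\poly\,2^{-N\eta}|\calB_N|.
\end{equation}
Let $t(G,B)$ be the dimension of the intersection of the two row spaces. If
$t(G,B)=t$, then a $t$--dimensional space $\calU$ of linear forms in the column
of $B$ is determined by the column of $G$. Thus $I(G;B)\ge f(\calU)-o(1)$. The
error is uniform, and $f$ takes finitely many values, because subspaces induce
only finitely many partitions of the column alphabet. By Lemma \ref{balanced}
and (\ref{count1}), for $1\le t\le d$,
\begin{equation}
\label{count2}
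|\{B\in\calB_N:\ t(G,B)=t\}|\le2^{-N[tH([X])/d+\epsilon_t]+o(N)}|\calB_N|,
\end{equation}
where $\epsilon_t>0$ for $t<d$ and $\epsilon_d=0$.

\medskip\noindent{\it The lower bound.}
Both entropies in (\ref{sk}) are concave in the law of $X$ and invariant under
permutations of its components, so there is an exchangeable maximizer. Mix it
with a small amount of the law of $X^*$, and then with a much smaller amount of
the product law. For any $\epsilon>0$, this yields an exchangeable $X$ with full
support and means $p$, such that
\[
H([X])>dR,\qquad H(X)-dR\ge s_k(R)-\epsilon.
\]

Put $n_u=\lfloor N\Pr\{X=u\}\rfloor$ for $|u|\ge2$. Choose the numbers $n_u$
with $|u|=1$ so that $\sum_un_uu=N_+\bone$, and then $n_{\bzero}$ so that
$\sum_un_u=N$. Every $n_u$ equals $N\Pr\{X=u\}+O(1)$, so all are positive for
large $N$. The matrices with these column counts are tuples in $\calT$. Let
$\calB_N$ be the set of their difference matrices, and let $Z$ count those
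$B\in\calB_N$ with $B\ba=0$. By (\ref{regular}),
\[
\langle Z\rangle=(1+o(1))|\calB_N|\gamma_N=2^{N[H([X])-dR]+o(N)}.
\]
For $\langle Z^2\rangle$, use (\ref{regular}) on regular pairs. Any other pair
has probability at most $L^{t-2d}$, where $t=t(B_1,B_2)$. Count these pairs by
(\ref{count1}) if $t=0$, and by (\ref{count2}) otherwise. Since
$L^{-d}=\poly\gamma_N$,
\[
\frac{\langle Z^2\rangle}{\langle Z\rangle^2}\le1+o(1)+\poly\,2^{-\sqrt N}
+\sum_{t=1}^d2^{-Nt[H([X])/d-R]+o(N)}=1+o(1).
\]
Thus $Z/\langle Z\rangle\to1$ in probability. Each $B\in\calB_N$ comes from
$\binom{n_{\bzero}+n_{\bone}}{n_{\bone}}=2^{N[H(X)-H([X])]+o(N)}$ of our tuples.
Hence $T_k\ge2^{N[s_k(R)-2\epsilon]}$ with high probability. This completes the
proof of Theorem \ref{main}.

\medskip
We record three consequences.

\medskip\noindent{\it 1. Zero--error coding.}
For $R_{k+1}<R<R_k$, let the encoder append the position of the word in its
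list. For typical weights, $\lceil\log k\rceil$ extra bits then make every word
of $\calT$ decodable, and no shorter fixed--length suffix does so.

\medskip\noindent{\it 2. Several subset sums.}
Suppose, as in \cite{Merhav}, that the encoder sends the sums for a fixed number
of independent weight vectors, with positive rates adding up to $R$. Theorem
\ref{main} holds unchanged. Its proof uses the weights only through (\ref{rank})
and (\ref{regular}). Both remain valid when $L$ and $\gamma_N$ are replaced by
their products over the weight vectors, and so does $L^{-d}=\poly\gamma_N$.

\medskip\noindent{\it 3. Rates up to the entropy.}
For $0<R\le h(p)$, we have $\frac1N\log\Om\to h(p)-R$ in probability. The sum
takes at most $NL$ values on $\calT$, so $\Om\ge|\calT|/(NL)$. For the upper
bound, introduce a second weight vector with range
$L'=\lceil2^{N[h(p)-R+\epsilon]}\rceil$. By item 2, there is a constant $K$ such
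that, with high probability, fewer than $K$ words share any pair of sums. The
second sum takes at most $NL'$ values, so $\Om\le KNL'$.

\section{Finite--Size Scaling}

This section proves Theorem \ref{window}. We use the notation of Section 2 with
$X=X^*$, so that $v=z(1+z)^{k-2}/\Xi$. Let $A_N$ be the number of $k\times N$
binary matrices with no column equal to $\bone$ whose rows have a common sum
$m\le N_+$. Put $\kappa=2\,k!$ if $k\ge3$ and $p>p_k$, and $\kappa=k!$ otherwise.
Define
\begin{equation}
\label{Lstar}
L_N^*=\left(\frac{A_N}{\kappa\sqrt k}\right)^{1/(k-1)}\sqrt{\frac{6}{\pi vN}}.
\end{equation}
The hypothesis of the theorem then reads $A_N\gamma_N/\kappa\to\lambda$.

To evaluate $A_N$, we use the classical lattice local limit theorem
\cite[Section 22]{BR} in the following form. Let $S_N$ be a sum of $N$ i.i.d.\
bounded vectors in $\mathbb{Z}^n$ with mean $\mu$ and covariance $\Gamma$, whose
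support contains $0$ and the standard basis vectors. Then
$\Pr\{S_N=y\}=O(N^{-n/2})$ uniformly in $y\in\mathbb{Z}^n$, and
$\Pr\{S_N=y\}\sim(2\pi N)^{-n/2}(\det\Gamma)^{-1/2}$ when $y-N\mu$ is bounded.

If $p>p_k$, draw the columns uniformly and apply this theorem to their images
under $[\cdot]$. A row sum exceeds $N_+$ with exponentially small probability.
If $p<p_k$, draw the columns from $Q$. The number of matrices with common row
sum $m$ is then $\Xi^Nz^{-km}\Pr\{S_N=m\bone\}$, and we sum over $N_+-m\ge0$ by
dominated convergence. With $\Gamma$ the covariance matrix of $Q$, the result is
\begin{equation}
\label{AN}
A_N\sim
\begin{cases}
(2^k-1)^N\,k^{-1/2}(2\pi vN)^{-d/2},&p>p_k,\\[1mm]
\Xi^Nz^{-kN_+}(1-z^k)^{-1}(2\pi N)^{-k/2}(\det\Gamma)^{-1/2},&p<p_k.
\end{cases}
\end{equation}
This gives the stated orders of $L_N^*$. For example,
$L_N^*\sim3^{N+3/2}/(4\pi N)$ when $k=2$ and $p>1/3$.

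In particular $\log L=NR_k+O(\log N)$. By Theorem \ref{main},
$\Om\in\{k-1,k\}$ with high probability. It remains to find the probability that
some tuple of $k$ words in $\calT$ collides.

\medskip\noindent{\it Removing atypical tuples.}
Dependent tuples exist only for $k\ge4$. Under $Q$, for four distinct indices,
the events $u_i-u_j=1$ and $u_l-u_m=1$ have joint probability
$z^2(1+z)^{k-4}/\Xi$. This differs from $v^2$, because $\Xi\ne(1+z)^k$. By
compactness, there is $\eta>0$ such that $D(P\|Q)\ge\eta$ for the reduced law
$P$ of every $Y$ with the independence property in Lemma \ref{key}(iv). By that
lemma and (\ref{var}), a dependent $\rho$--spread tuple in $\calT$ forces
$d\rho\le dR_k-\eta$. Take $\rho\in(R_k-\eta/d,R_k)$ positive. Then
(\ref{spread}) shows that, with high probability, no dependent tuple in $\calT$
collides.

Replacing the columns $\bone$ by $\bzero$ turns a tuple in $\calT$ into a matrix
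counted by $A_N$, without changing its difference matrix. Distinct matrices
counted by $A_N$ have distinct difference matrices. By (\ref{var}), at most
$\poly2^{NdR_k-\sqrt N}$ of them have a type $P$ with $D(P\|Q)>N^{-1/2}$. By
(\ref{rank}), with high probability none of these has a difference matrix of
rank $d$ that annihilates $\ba$.

Let $\calB_N$ consist of the difference matrices of the remaining ones, so that
$|\calB_N|\sim A_N$. For large $N$, each member of $\calB_N$ comes from a tuple
in $\calT$. Indeed, it suffices to change $N_+-m$ zero columns into $\bone$, and
$(N_+-m)/N\to p-\min\{p,p_k\}<Q(\bzero)$. Therefore
\begin{equation}
\label{reduce}
\Pr\{\Om\ge k\}=\Pr\{B\ba=0\text{ for some }B\in\calB_N\}+o(1).
\end{equation}
The estimates (\ref{regular})--(\ref{count2}) apply to this set $\calB_N$, with
$H([X])=dR_k$.

\medskip\noindent{\it Matrices with the same row space.}
We claim the following for fixed $\ell$ and large $N$. If $(B_1,\ldots,B_\ell)$
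is regular and the rows of $B\in\calB_N$ lie in the sum of their row spaces,
then $B$ is obtained from one $B_i$ by relabeling the $k$ words and possibly
changing the overall sign.

Let $x^{i,1},\ldots,x^{i,k}$ be a tuple with difference matrix $B_i$. A vector
in the sum of the row spaces has a unique expression $\sum_{i,l}c_{i,l}x^{i,l}$
with $\sum_lc_{i,l}=0$ for each $i$. By regularity, every combination of columns
occurs in $(B_1,\ldots,B_\ell)$. So the entries of this vector include each
$c_{i,l}$, and also the sum of all positive $c_{i,l}$. If the vector is nonzero
and has entries in $\{0,\pm1\}$, it must therefore have the form
$x^{i,l}-x^{i,m}$.

This applies to the rows of $B$ and to their pairwise differences. Hence any two
rows of $B$ have the same $i$, and share either $l$ or $m$. Distinct pairs
$(l,m)$, any two of which agree in a position, all agree in the same position.
There are $k-1$ rows, so the claim follows.

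With $\ell=1$, the claim shows that each row space is shared by exactly $\kappa$
members of $\calB_N$. Relabelings preserve $\calB_N$ and give $k!$ distinct
matrices. For $k=2$, a change of sign is a relabeling. For $k\ge3$ it is not,
since a simplex of dimension at least two is not centrally symmetric. A change
of sign complements the nonconstant columns of the tuple. If $p>p_k$, this
preserves $\calB_N$, because $Q$ is uniform and the condition $m\le N_+$ is
automatic for types close to $Q$. If $p<p_k$ and $k\ge3$, it leads out of
$\calB_N$, because $Q$ gives different masses to a basis vector and its
complement.

\medskip\noindent{\it Factorial moments.}
Let $Z$ now be the number of distinct row spaces of members of $\calB_N$ that
are orthogonal to $\ba$. Then
\[
\langle Z(Z-1)\cdots(Z-\ell+1)\rangle
=\kappa^{-\ell}\sum\Pr\{B_1\ba=\cdots=B_\ell\ba=0\},
\]
where the sum is over sequences with distinct row spaces. Regular sequences have
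distinct row spaces, and by (\ref{count1}) they form a fraction $1-o(1)$ of
$\calB_N^\ell$. By (\ref{regular}) they contribute $\lambda^\ell+o(1)$.

For the other sequences, bound the probability by $\prod_jL^{t_j-d}$, where
$t_j=t(G_j,B_j)$ and $G_j$ is the stack of $B_1,\ldots,B_{j-1}$. Given $G_j$,
the sum of $L^{t_j-d}$ over $B_j$ is at most $\poly$, as three cases show.
\begin{itemize}
\item The terms with $t_j=0$ add up to at most $|\calB_N|L^{-d}=\poly$.
\item The terms with $0<t_j<d$ add up to an exponentially small amount, by
(\ref{count2}).
\item There are $O(1)$ terms with $t_j=d$, since a subspace of dimension $n$
contains at most $3^n$ vectors over $\{0,\pm1\}$.
\end{itemize}
Consider the first index $j$ at which regularity fails. There the third case is
impossible, by the claim, and the first case adds up to at most
$\poly2^{-\sqrt N}$, by (\ref{count1}). The irregular sequences therefore
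contribute at most $\poly2^{-\sqrt N}$ in total.

For each $\ell$, the $\ell$th factorial moment of $Z$ thus tends to
$\lambda^\ell$. So $Z$ converges in law to a Poisson variable with mean
$\lambda$, and (\ref{reduce}) proves Theorem \ref{window}. The window at the
exceptional composition $p=p_k$ is not determined here.

\section{Unconstrained Subset--Sum Coding}

Suppose now that the encoder sends only $E(\bsigma)$. Define $\Omega$, $\Om$ and
$W_k$ with $\{-1,+1\}^N$ in place of $\calT$. Then $\Om$ is the largest number
of subsets of $\{1,\ldots,N\}$ whose weights have a common sum. The critical
rate found in \cite{Merhav} for this scheme concerns the mean list length for a
memoryless source, and is at most 1. The longest list continues to change above
that rate.

\begin{theorem}
\label{free}
For the unconstrained scheme, the conclusions of Theorem \ref{main} hold with
the values of $h(p)$, $R_k$ and $s_k(R)$ at $p=1/2$. In particular, for fixed
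$k\ge2$, we have $\Om=k$ with probability tending to one if
\[
\frac{\log(2^{k+1}-1)}{k}<R<\frac{\log(2^k-1)}{k-1}.
\]
\end{theorem}

\begin{proof}
The lower bounds follow by restricting to words with $\lfloor N/2\rfloor$ plus
signs. For the upper bounds, (\ref{spread}) and Lemma \ref{key} apply to
arbitrary tuples, but the resulting vector $Y$ may have any means. Replace its
law by the average of the laws of $Y$ and $\bone-Y$. All means become $1/2$, and
by concavity neither $H(Y)$ nor $H([Y])$ decreases. The upper bounds of Section
2 then follow with $p=1/2$.
\end{proof}

In this case the exponent has a simple form. Given
$\beta=\Pr\{X\in\{\bzero,\bone\}\}$, both entropies in (\ref{sk}) are largest
when $X$ is uniform on the constant vectors and uniform on the others. Then
\[
H([X])=h(\beta)+(1-\beta)\log(2^k-2),\qquad H(X)=H([X])+\beta.
\]
These concave functions peak at $\beta=1/(2^k-1)$ and $\beta=2^{1-k}$,
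respectively. Hence
\[
s_k(R)=k-(k-1)R\qquad\text{for }1<R\le\frac{k-2^{1-k}}{k-1}.
\]
Between this rate and $R_k$, the exponent $s_k(R)$ equals the unique
$\beta\in(1/(2^k-1),2^{1-k})$ that solves
$h(\beta)+(1-\beta)\log(2^k-2)=(k-1)R$. As $R\uparrow R_k$, it tends to
$1/(2^k-1)$. Each transition is therefore discontinuous: the exponent of $W_k$
stays bounded away from zero up to $R_k$, and beyond $R_k$ we have $W_k=0$ with
high probability.

\section*{Appendix}

\subsection*{A. Entropy of Linear Images}

We prove Lemma \ref{balanced} by the standard uncrossing argument for submodular
functions. Since $f$ takes finitely many values, $f(\calU)/\dim\calU$ has a
minimum $\rho_0$ over nonzero subspaces of $\calV$. Let $\calU$ be a minimizer
of least dimension. It suffices to show that $\calU=\calV$.

Suppose not. Some transposition $\tau$ of two coordinates then satisfies
$\tau\calU\ne\calU$. Otherwise, taking $c\in\calU$ with $c_i\ne c_j$, the space
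$\calU$ would contain $(c_i-c_j)(e_i-e_j)$, hence all differences of basis
vectors, hence $\calV$. By exchangeability, $\tau\calU$ is also a minimizer.
Submodularity of entropy gives
\begin{align*}
f(\calU+\tau\calU)+f(\calU\cap\tau\calU)&\le f(\calU)+f(\tau\calU)\\
&=\rho_0\dim(\calU+\tau\calU)+\rho_0\dim(\calU\cap\tau\calU).
\end{align*}
Each term on the left is at least the corresponding term in the last line, so
equality holds term by term. The choice of $\calU$ forces
$\calU\cap\tau\calU=\{0\}$. Since $\tau$ fixes a hyperplane pointwise, $\calU$
is spanned by a single vector $c$. The equality now says that $c\cdot X$ and
$\tau c\cdot X$ are independent.

Each of these variables takes at least three values, namely zero, a positive
component of $c$, and a negative one. By independence, their difference takes at
least five values. But the difference is a multiple of $X_i-X_j$, where $i,j$
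are the transposed coordinates, and so takes at most three. This contradiction
proves the lemma.

\subsection*{B. Estimating $\Pr\{B\ba=0\}$}

We prove Lemma \ref{llt} from the Fourier representation used in
\cite{BCP,Merhav}. Let
\[
\phi(\theta)=\left\langle e^{i\theta(a_1-(L+1)/2)}\right\rangle
=\frac{\sin(L\theta/2)}{L\sin(\theta/2)}.
\]
For $L\ge2$ and $|\theta|\le\pi$,
\begin{equation}
\label{phi}
\phi(\theta)^2\le\left[1+(L\theta/2\pi)^2\right]^{-1}.
\end{equation}
Indeed, if $L|\theta|\le\pi$, then $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives
\[
1-\phi(\theta)^2=\langle1-\cos(\theta(a_1-a_2))\rangle
\ge\frac{\theta^2(L^2-1)}{3\pi^2}\ge\left(\frac{L\theta}{2\pi}\right)^2.
\]
If $L|\theta|\ge\pi$, then
$|\phi(\theta)|^{-1}\ge L\sin(|\theta|/2)\ge\max\{\sqrt2,L|\theta|/\pi\}$, so
$\phi(\theta)^{-2}\ge1+\frac12(L\theta/\pi)^2$. Both cases imply (\ref{phi}).

Let $b_1,\ldots,b_N$ be the columns of $B$. They add up to zero, so centering
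the weights does not change $B\ba$. Fourier inversion and a change of scale give
\[
\Pr\{B\ba=0\}=\frac{1}{(2\pi L\sqrt N)^n}
\int_{\|y\|_\infty\le\pi L\sqrt N}\ \prod_{j=1}^N
\phi\!\left(\frac{y\cdot b_j}{L\sqrt N}\right)\mathrm{d}y.
\]
Since $\phi(\theta)=1-(L^2-1)\theta^2/24+O(L^4\theta^4)$, the integrand tends to
$\exp(-y^{T}\Sigma y/24)$ for each fixed $y$. There is $\delta>0$ such that, for
large $N$, every standard basis vector occurs among the columns at least
$\delta N$ times. By (\ref{phi}) and Bernoulli's inequality, the absolute value
of the integrand is at most
\[
\prod_{l=1}^n\left(1+\frac{y_l^2}{4\pi^2N}\right)^{-\delta N/2}
\le\prod_{l=1}^n\left(1+\frac{\delta y_l^2}{8\pi^2}\right)^{-1},
\]
which is integrable on $\mathbb{R}^n$. By dominated convergence, the integral
tends to $(24\pi)^{n/2}(\det\Sigma)^{-1/2}$. This proves the lemma.

\begin{thebibliography}{99}

\bibitem{BR} R.~N.~Bhattacharya and R.~Ranga Rao, {\it Normal Approximation and
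Asymptotic Expansions}, Wiley, 1976.

\bibitem{BCP} C.~Borgs, J.~Chayes and B.~Pittel, Phase transition and
finite--size scaling for the integer partitioning problem, {\it Random
Structures Algorithms} {\bf 19} (2001), 247--288.

\bibitem{CJRS} X.~Chen, Y.~Jin, T.~Randolph and R.~A.~Servedio, Average--case
subset balancing problems, arXiv:2110.14607.

\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, {\it Elements of Information Theory},
2nd ed., Wiley, 2006.

\bibitem{FGK} K.~Ford, B.~Green and D.~Koukoulopoulos, Equal sums in random sets
and the concentration of divisors, {\it Invent.\ Math.} {\bf 232} (2023),
1027--1160.

\bibitem{GHK} V.~Guruswami, J.~H{\aa}stad and S.~Kopparty, On the
list--decodability of random linear codes, arXiv:1001.1386.

\bibitem{GLM} V.~Guruswami, R.~Li, J.~Mosheiff, N.~Resch, S.~Silas and
M.~Wootters, Bounds for list--decoding and list--recovery of random linear
codes, arXiv:2004.13247.

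\bibitem{HZ} J.~Hou and H.~Zhao, Equal subset sums and close divisors,
arXiv:2609.26014.

\bibitem{LW} R.~Li and M.~Wootters, Improved list--decodability of random linear
binary codes, arXiv:1801.07839.

\bibitem{Merhav} N.~Merhav, Subset--sum phase transitions and data compression,
{\it J.\ Stat.\ Mech.} (2011), P09017; arXiv:1107.2757.

\bibitem{MRRSW} J.~Mosheiff, N.~Resch, N.~Ron-Zewi, S.~Silas and M.~Wootters,
LDPC codes achieve list decoding capacity, arXiv:1909.06430.

\bibitem{Sasamoto} T.~Sasamoto, Phase transitions of subset sum and Shannon's
limit in source coding, {\it Physica A} {\bf 321} (2003), 369--374.

\bibitem{STN} T.~Sasamoto, T.~Toyoizumi and H.~Nishimori, Statistical mechanics
of an NP--complete problem: subset sum, {\it J.\ Phys.\ A} {\bf 34} (2001),
9555; arXiv:cond-mat/0106125.

\bibitem{Silas} S.~Silas, The list size of random linear and LDPC codes at
capacity, arXiv:2609.06570.

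\bibitem{YZ} C.~Yuan and R.~Zhu, List size bounds for random linear codes: list
decoding and average radius list decoding, arXiv:2609.01070.

\end{thebibliography}

\end{document}
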